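# Spurious Minimizers and Global Convergence of a Full-Space Interior-Point Gauss-Newton Method for Coefficient Identification with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point (IP)-Gauss-Newton methods for PDE- and bound-constrained optimization search for stationary points of a nonconvex problem. We ask whether the bound can create local minimizers that are far from optimal, and whether working in the full space rather than the reduced space can decide which minimizer is found. Both answers are affirmative for the identification of a diffusion coefficient in a planar semilinear elliptic equation, with $H^1$ regularization and a lower bound. We construct smooth, exact and complete data for which the lower bound itself is a spurious local minimizer, with a neighborhood of minimality that does not shrink with the mesh or the regularization. The reduced-space Gauss-Newton iteration never leaves this point. We then prove that the full-space iteration, with its state initialized from distributed data, converges to the unique global minimizer from every admissible parameter in a prescribed Lipschitz ball. No line search is needed, and the contraction factor is uniform under mesh refinement. The regularization parameter must be small and must exceed the squared noise and resolution errors by a logarithmic factor.

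## 1 Introduction

Coefficients of partial differential equations (PDEs) are routinely estimated by minimizing a regularized data misfit, subject to the PDE and to bounds that keep the model meaningful. Hartland, Petra, Petra and Wang [1] gave a scalable full-space IP-Gauss-Newton method for such problems. They favor the full space, where state and parameter are independent unknowns, because it avoids nonlinear PDE solves. They also note that the reduced-space linear system is the Schur complement of the full-space one. This suggests that the two formulations differ mainly in the cost of a step.

In this work we ask whether they can also differ in the minimizer they reach. We use the PDE, regularization and bound of the example in [1], with observations spread over the domain. Section 3 describes the iteration. Section 4 shows that the bound can create a spurious local minimizer, at which the reduced-space iteration stalls. Section 5 shows that the full-space iteration reaches the global minimizer, even from that same parameter.

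**Related work.** Error estimates for $H^1$-regularized output least squares, such as those of Jin and Zhou [2], concern a global minimizer and do not show how to compute one. Local minima have been excluded for gradient observations on restricted parameter sets [3]. Global minimizers can be reached by continuation when the forward map has a Lipschitz derivative and a source element is small [4]. A globalized solver for discretized problems with exact data is given in [5].

The closest guarantee known to us is due to Wang [6]. In a statistical model, he computes a different, plug-in estimator of the diffusion coefficient in polynomial time. He uses it to start local methods for very smooth coefficients represented by truncated expansions. Here we compute the least-squares minimizer itself, on arbitrarily fine meshes, with a bound that may be active and a penalty that does not control the maximum norm.

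Initializing states from measurements is an old idea. It is central to multiple shooting [7,8], including the observation that exact dense data and affine dependence on the parameter give essentially one-step convergence. A related hybrid method for elliptic problems is in [9]. Enlarging the search space has been observed to mitigate local minima [10], and convexity has been proved for certain limiting relaxations [11]. Local minima with few measurements are exhibited in [12], and minima caused by sign constraints are known in matrix recovery [13].

Our proofs borrow three further ideas: certifying global optimality by a small adjoint [14], Alessandrini's truncated test function [15], and approximating anisotropic coefficients by scalar ones [16,17].

**Contributions.** We prove (1) that a lower bound can create spurious local minimizers even with exact observations of the whole state (Proposition 2); (2) that the discrete problem nevertheless has a unique global minimizer, with global quadratic growth (Proposition 3); and (3) that the data-initialized full-space iteration converges to it at a mesh-independent rate, without a good initial parameter (Proposition 4).

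## 2 Preliminaries

This section states the optimization problem and the identities used in both halves of the paper.

**Notation.** Let $\Omega=(0,1)^2$. We write $\|\cdot\|_j$ for the $H^j(\Omega)$ norm, $j=0,1,2$, and $(\cdot,\cdot)$, $(\cdot,\cdot)_1$ for the $L^2$ and $H^1$ inner products. We set $\|v\|_{1,s}=\|v\|_{L^s}+\|\nabla v\|_{L^s}$ and $H^2_N=\{P\in H^2:\partial_nP=0\}$. The space $V_h$ consists of continuous piecewise linear functions on a shape-regular triangulation of size $h$, with nodal interpolant $I_h$. Finally,
$$T(m,w,v)=\int_\Omega m\,\nabla w\cdot\nabla v,\qquad \phi(u)=u+u^3/3 .$$

Constants $C$ may depend on the true state and parameter, the shape regularity, the constants in Properties (N) and (O), and the radius $R$ of Section 5. They never depend on $h$, $h_{\rm obs}$, $\gamma$, $\delta$, $\sigma$ or the iteration index. We use the planar Sobolev inequality $\|v\|_{L^r}\le C\sqrt r\,\|v\|_1$ for $2\le r<\infty$. We also use $H^2$ regularity for Neumann problems with Lipschitz coefficients on convex domains [18].

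### 2.1 Optimization problem formulation

Let $u_d,\rho_{\rm true}\in C^2(\overline\Omega)$, with $\partial_nu_d=0$ and $\rho_{\rm true}\ge1$, and put
$$g=-\nabla\cdot(\rho_{\rm true}\nabla u_d)+\phi(u_d),\qquad c(u,\rho,v)=T(\rho,u,v)+(\phi(u)-g,v).$$
Let $\mathcal B$ be a linear operator of norm at most one from $L^2(\Omega)$ into a Hilbert space. The data $d$ satisfy $\|d-\mathcal Bu_d\|\le\delta$. The problem is
$$\begin{aligned}&\min_{u,\rho\in V_h}\ f(u,\rho)=\tfrac12\|\mathcal Bu-d\|^2+\tfrac\gamma2\|\rho\|_1^2,\\ &\text{such that } c(u,\rho,v)=0\ \ \forall v\in V_h,\ \text{ and }\ \rho\ge1 .\end{aligned}\tag{1}$$
By monotonicity, each $\rho\ge1$ has exactly one state, and this state satisfies $\|u\|_1\le\|g\|_0$. A global minimizer exists because $\gamma>0$. There is no upper bound on $\rho$.

Section 5 uses two properties.

**Property (N).** For some $\kappa>0$, the set $\{|\nabla u_d|<t\}$ has measure at most $Ct^\kappa$ for all $t>0$.

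**Property (O).** For some $h_{\rm obs}\ge0$, $\ \|v\|_0\le C(\|\mathcal Bv\|+h_{\rm obs}\|v\|_1)$ for all $v\in H^1$.

Property (N) allows critical points. It holds for every nonconstant trigonometric polynomial, including the state $\cos\pi y_1\cos\pi y_2$ of [1]. Property (O) holds for $\mathcal B=I$ with $h_{\rm obs}=0$. By the Poincaré inequality it also holds for cell averages on a grid of width $h_{\rm obs}$. In that case there are finitely many data, and the state Hessian of $f$ is singular on fine meshes.

### 2.2 Expansion identities

Let $a_{u,\rho}(w,v)=T(\rho,w,v)+(\phi'(u)w,v)$, so that $a_{u,\rho}(w,w)\ge\|w\|_1^2$ when $\rho\ge1$. Direct expansion gives
$$c(u+e,\rho+m,v)-c(u,\rho,v)=a_{u,\rho}(e,v)+T(m,u,v)+T(m,e,v)+\big((u+e/3)e^2,v\big).\tag{2}$$
At a feasible pair $(u,\rho)$, define the adjoint $\lambda\in V_h$ by $a_{u,\rho}(\lambda,v)=(d-\mathcal Bu,\mathcal Bv)$ for all $v\in V_h$. Set
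$$G(m)=\gamma(\rho,m)_1+T(m,u,\lambda),\qquad \Lambda(e,m)=a_{u,\rho}(e,\lambda)+T(m,u,\lambda),$$
$$N(e,m)^2=\|\mathcal Be\|^2+\gamma\|m\|_1^2 .$$
The functional $G$ is the reduced gradient. At a minimizer, $G(m)\ge0$ whenever $\rho+m\ge1$. For all $e,m\in V_h$,
$$f(u+e,\rho+m)-f(u,\rho)=G(m)-\Lambda(e,m)+\tfrac12N(e,m)^2 .\tag{3}$$
If $(u+e,\rho+m)$ is also feasible, then (2) and $\phi'\ge1$ give
$$-\Lambda(e,m)=T(m,e,\lambda)+\big((u+e/3)e^2,\lambda\big),\qquad \|e\|_1^2\le|T(m,e,u)| .\tag{4}$$

## 3 A data-initialized IP-Gauss-Newton method

Given $(u_k,\rho_k)$ with $\rho_k\ge1$, write $a_k=a_{u_k,\rho_k}$. The Gauss-Newton subproblem is
$$\begin{aligned}&\min_{u,\rho\in V_h} f(u,\rho),\\ &\text{such that } a_k(u-u_k,v)+c(u_k,\rho,v)=0\ \ \forall v\in V_h,\ \text{ and }\ \rho\ge1 .\end{aligned}\tag{5}$$
The constraint determines $u$ as an affine function of $\rho$, so (5) is a strictly convex quadratic program in $\rho$.

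Applying the mass-weighted logarithmic barrier of [1] to (5) produces the IP-Gauss-Newton linear systems of that paper, with frozen Jacobians. Its preconditioners therefore apply unchanged. The central point with barrier parameter $\mu$ has duality gap $\mu|\Omega|=\mu$.

**Algorithm 1.** The inputs are $\rho_0\in V_h$ with $\rho_0\ge1$, a weight $\sigma>0$, and tolerances $\mu_k\ge0$.

1. Compute the minimizer $u_0\in V_h$ of $\|\mathcal Bv-d\|^2+\sigma\|v\|_1^2$.
2. For $k=0,1,\dots$, let $(u_{k+1},\rho_{k+1})$ be any feasible point of (5) whose objective is within $\mu_k$ of the minimum. One choice is the central point with barrier parameter $\mu_k$.

The reduced-space Gauss-Newton method solves the same subproblem, but first replaces $u_k$ by the state of $\rho_k$. That replacement discards information. Before discretization, if $u_k=u_d$, then $(u_d,\rho_{\rm true})$ is feasible for (5) whatever $\rho_k$ is. Section 5 shows that this advantage survives noise, regularization and discretization.

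## 4 Spurious minimizers created by the bound constraint

In this section $\mathcal B=I$ and $d=u_d$. At $\rho\equiv1$ the reduced gradient has density $\gamma+\nabla u\cdot\nabla\lambda$. We seek data for which raising the coefficient anywhere worsens the fit, although the true coefficient is larger everywhere.

### 4.1 Construction of the data

Extend functions on $\Omega$ evenly in each variable to the torus $\mathbb R^2/(2\mathbb Z)^2$. Regularity in this subsection refers to these extensions. Let $\omega(y)$ be the distance from $y$ to the nearest corner of $\Omega$.

Call a pair $(u,\lambda)$ of $C^2$ functions *aligned* if $\nabla u\cdot\nabla\lambda\ge c_0\omega^2$ for some $c_0>0$. Gradients vanish at the corners by symmetry, so $|\nabla v|\le C\|v\|_{C^2}\,\omega$. Hence alignment is an open condition in $C^2\times C^2$. It is also preserved by positive scaling of either function.

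**Proposition 1.** *There are cosine polynomials $\rho_{\rm true}>1$ and $u_d$, with $u_d$ nonconstant, such that the Neumann solutions of*
$$-\Delta\bar u+\phi(\bar u)=g,\qquad -\Delta\bar\lambda+\phi'(\bar u)\bar\lambda=u_d-\bar u$$
*form an aligned pair.*

*Proof.* We first omit the cubic term. Let $A=I-\Delta$. For $j\in L^4(\Omega)^2$ put $\mathcal Gj=A^{-2}\nabla\cdot j$, where $\nabla\cdot j$ is the functional $v\mapsto-(j,\nabla v)$. By reflection and $L^4$ elliptic regularity on the torus, $\mathcal G$ is bounded into $W^{3,4}$. It is therefore compact into $C^2$.

*Step 1: an oscillating state.* Set $s_i=\sin\pi y_i$ and
$$\lambda_0=\cos\pi y_1+\cos\pi y_2,\qquad \psi=\log\tan\frac{\pi y_1}2-\log\tan\frac{\pi y_2}2 .$$
With $\nabla^\perp=(-\partial_2,\partial_1)$, we have $s_1s_2\nabla\psi=\nabla^\perp\lambda_0$. Also, $|\nabla\lambda_0|$ is comparable to $\omega$. For $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, define
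$$u_n=\lambda_0+n^{-1}\chi s_1s_2\sin(n\psi),\qquad j_n=2\chi\cos(n\psi)\,\nabla^\perp u_n .$$
Then
$$\nabla u_n=\nabla\lambda_0+\chi\cos(n\psi)\nabla^\perp\lambda_0+O(1/n),$$
with the error supported in $\operatorname{supp}\chi$. For large $n$ this gives
$$\nabla u_n\cdot\nabla\lambda_0\ge\tfrac12|\nabla\lambda_0|^2,\qquad |\nabla u_n|\le2|\nabla\lambda_0| .\tag{6}$$
Since $\nabla\psi\ne0$, we also have
$$j_n=2\chi\cos(n\psi)\nabla^\perp\lambda_0-2\chi^2\cos^2(n\psi)\nabla\lambda_0+O(1/n)\ \rightharpoonup\ -\chi^2\nabla\lambda_0\quad\text{in }L^4 .$$
Now $\mathcal G(-\nabla\lambda_0)=b\lambda_0$ with $b=\pi^2/(1+\pi^2)^2$. Taking $\chi$ close to $1$ in $L^4$, and then $n$ large, brings $\mathcal Gj_n$ arbitrarily close to $b\lambda_0$ in $C^2$. By (6), the pair $(u_n,\mathcal Gj_n)$ is then aligned. Fix such an $n$ and write $u=u_n$.

*Step 2: an anisotropic coefficient.* For small $\varepsilon>0$, the pair $(u,\mathcal Gj)$ with $j=j_n+\varepsilon\nabla u$ is aligned. The matrix field
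$$K=\frac{jj^\top}{\varepsilon|\nabla u|^2}$$
is bounded and positive semidefinite. It satisfies $K\nabla u=j$, because $j_n\cdot\nabla u=0$. After a small perturbation in $L^4$, we may take $K$ positive definite and constant on each square of a finite grid, with $(u,\mathcal G(K\nabla u))$ still aligned.

Let $v_t$ solve $-\nabla\cdot((I+tK)\nabla v_t)+v_t=Au$ with natural boundary conditions. Then $v_t=u+tA^{-1}\nabla\cdot(K\nabla v_t)$, and a Neumann series gives $v_t\to u$ in $W^{1,4}$ as $t\to0$. Since
$$A^{-1}(v_t-u)=t\,\mathcal G(K\nabla v_t),$$
we can fix $t>0$ so that $(u,A^{-1}(v_t-u))$ is aligned.

*Step 3: a scalar coefficient.* On each square, $I+tK$ has eigenvalues $1<\alpha_1\le\alpha_2$. Choose $\alpha\in(1,\alpha_1)$. Mix $\alpha$ with a value $\alpha'\ge\alpha_1$ in the proportion that gives harmonic mean $\alpha_1$. As $\alpha'$ ranges over $[\alpha_1,\infty)$, the arithmetic mean varies continuously from $\alpha_1$ to infinity. It therefore equals $\alpha_2$ for some $\alpha'$.

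Arrange the two values in periodic layers normal to the first eigenvector. We use the lamination formula and the locality of H-convergence [17, Chapter 1]. As the period tends to zero, these scalar coefficients H-converge to $I+tK$. Their Neumann solutions $w$, with right-hand side $Au$, thus converge weakly in $H^1$ to $v_t$.

The De Giorgi–Nash estimate bounds these solutions in a Hölder space, and the Schauder estimate then gives $A^{-1}w\to A^{-1}v_t$ in $C^2$ [19]. Hence $(u,A^{-1}(w-u))$ is aligned for some layered coefficient.

The Fejér means of this coefficient obey the same upper and lower bounds and converge to it in $L^2$. Their solutions converge in $H^1$, and the same compactness argument applies. We obtain a cosine polynomial $\rho_{\rm true}>1$ and a smooth $w$ with
$$u=A^{-1}\big(-\nabla\cdot(\rho_{\rm true}\nabla w)+w\big),\qquad (u,A^{-1}(w-u))\ \text{ aligned}.$$
This pair depends continuously in $C^2$ on $w\in C^3$. We may therefore take $w$ to be a cosine polynomial, redefining $u$ by the same formula. Alignment forces $w$ to be nonconstant.

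*Step 4: the cubic term.* Put $u_d=sw$, $\bar u=su_s$ and $\bar\lambda=s\lambda_s$. The equations of the proposition become
$$Au_s+s^2u_s^3/3=Au+s^2w^3/3,\qquad A\lambda_s+s^2u_s^2\lambda_s=w-u_s .$$
By the implicit function theorem in $C^{2,1/2}$, $(u_s,\lambda_s)\to(u,A^{-1}(w-u))$ as $s\to0$. Any sufficiently small $s>0$ completes the construction. ∎

### 4.2 The discrete problem

**Proposition 2.** *Take the data of Proposition 1 and a quasi-uniform family of meshes. Let $F(\rho)$ be the reduced objective of (1). There are $r_0,c_0,C>0$ such that, for every $\gamma\in(0,1]$ and all $h\le h_0(\gamma)$,*
$$F(1+m)\ge F(1)+c_0\int_\Omega(\omega^2+\gamma)\,m\qquad\text{for all }m\in V_h\text{ with }0\le m\le r_0,$$
*while $F(1)\ge c_0$ and $\min F\le C\gamma$.*

*Proof.* Let $\bar u_h,\bar\lambda_h$ be the discrete state and adjoint at $\rho\equiv1$. Energy estimates show that their $H^1$ errors are $O(h)$. Apply the discrete Meyers inequality (B1), with its exponent $q>2$, to $\bar u_h-I_h\bar u$ and $\bar\lambda_h-I_h\bar\lambda$. It bounds both by $Ch$ in $W^{1,q}$. By an inverse inequality, the errors in $W^{1,\infty}$ are $O(h^{1-2/q})$.

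Put $W=\omega^2+\gamma$. For $h\le h_0(\gamma)$, alignment and Young's inequality give
$$\gamma+\nabla\bar u_h\cdot\nabla\bar\lambda_h\ge2c_0W,\qquad |\nabla\bar u_h|^2+|\nabla\bar\lambda_h|^2\le CW .$$
Thus $G(m)\ge2c_0\int Wm$. Let $e$ be the change of state. By (4), $\|e\|_1\le\|m\nabla\bar u_h\|_0$ and
$$|\Lambda(e,m)|\le\|e\|_1\|m\nabla\bar\lambda_h\|_0+C\|e\|_1^2\le C\int Wm^2\le Cr_0\int Wm .$$
The first claim follows from (3) when $r_0$ is small.

Since $\bar\lambda\ne0$, we have $\bar u\ne u_d$, which bounds $F(1)$ below. The state of $I_h\rho_{\rm true}$ converges to $u_d$, so $\min F\le C\gamma$ for small $h$. ∎

Every nodal component of $G$ is positive at $\rho\equiv1$. Hence $(\bar u_h,1)$ solves its own subproblem (5) and is a fixed point of the exact Gauss-Newton iteration. By continuity, an exact reduced-space step also returns $\rho\equiv1$ from all sufficiently close admissible parameters.

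The barrier does not remove this minimizer. As $\mu\to0$, minimizers of the barrier objective over $1<\rho\le1+r_0$ tend to $1$, the unique minimizer of $F$ on the closed box. For small $\mu$ they are therefore local minimizers of the barrier problem.

**Remark 1.** The bound is responsible for this behavior. Without bound and regularization, stationarity of the continuous problem means $\nabla u\cdot\nabla\lambda=0$. Suppose $u$ and $\lambda$ are smooth and $u$ has finitely many critical points, as $\bar u$ does. Then $\lambda$ is constant along gradient trajectories of $u$, so it takes finitely many values and is constant. The adjoint equation becomes $u_d-u=\lambda\phi'(u)$. Since $\int\phi(u)=\int g=\int\phi(u_d)$, this forces $u=u_d$.

## 5 Global convergence of the full-space method

Assume Properties (N) and (O). Let $0<\gamma\le1/3$, $L=\log(1/\gamma)$ and $\nu=\kappa/(16(\kappa+4))$. Choose any
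$$\sigma\ge\delta+h^2+h_{\rm obs}^2+\sqrt\gamma\,(\gamma L)^{\nu/2},\qquad\text{and set}\qquad\theta=\sigma\sqrt{L/\gamma}.\tag{7}$$
Our only smallness hypothesis is on $\theta$. It can be met when $\gamma$ is small and
$$\gamma\gg(\delta+h^2+h_{\rm obs}^2)^2\log(1/\gamma).$$
As regards the noise, this is within a logarithm of the classical rule $\delta^2/\gamma\to0$. We always assume $\theta\le1$, so that $\gamma\le\sigma\le\sqrt\gamma$ and $\sigma\le\theta^2$.

### 5.1 Scale-dependent norms

With the fixed exponents $2<q<q_0$ of Appendix B, define
$$\|w\|_\sigma^2=\|w\|_0^2+\sigma\|w\|_1^2,\qquad |m|_L=\inf_{m'\in W^{1,\infty}}\big(\|m'\|_{1,\infty}+\sqrt L\,\|m-m'\|_1\big),$$
$$[p]=\|p\|_{1,q}+\inf_{P\in H^2_N}\big(\|P\|_2+\sigma^{-1/2}\|p-P\|_1\big).$$
The last norm substitutes for the $H^2$ norm on finite element functions, and it controls the maximum norm. Proposition 5 in the Appendix gives
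$$\|mw\|_0\le C|m|_L\|w\|_\sigma,\qquad |T(m,w,p)|\le C|m|_L\|w\|_\sigma[p].\tag{8}$$

Fix $R\ge1$. Enlarge it if necessary so that $\rho_{\rm true}$ and $I_h\rho_{\rm true}$ have $W^{1,\infty}$ norm at most $R$. Call $\rho\in V_h$ *tame* if $\rho\ge1$ and $\sqrt L\|\rho-\bar\rho\|_1\le\eta$ for some $\bar\rho\ge1$ with $\|\bar\rho\|_{1,\infty}\le R$. Here $\eta>0$ is the constant of Proposition 6.

For tame $\rho$, that proposition has two consequences. The state of $\rho$ satisfies $[u]\le C$. Moreover, for any $u$ with $\|u\|_1\le M$ and any $p\in V_h$,
$$a_{u,\rho}(p,v)=(\xi,v)\ \ \forall v\in V_h\quad\Longrightarrow\quad[p]\le C_M\|\xi\|_0 .\tag{9}$$
In both cases the zeroth-order term is moved to the right-hand side and bounded in $L^2$ by the energy estimate.

Property (O) gives
$$\|w\|_\sigma^2\le C(\|\mathcal Bw\|^2+\sigma\|w\|_1^2).\tag{10}$$
Suppose that $\|w\|_1^2\le|T(m,w,u)|$ and $[u]\le M$. By (8), $\sigma\|w\|_1^2\le C_M\theta\sqrt\gamma\|m\|_1\|w\|_\sigma$. Inserting this in (10) proves the implication
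$$\|w\|_1^2\le|T(m,w,u)|,\ \ [u]\le M\quad\Longrightarrow\quad\|w\|_\sigma\le C_MN(w,m).\tag{11}$$

### 5.2 The global minimizer

**Proposition 3.** *There is $\theta_0>0$ such that, for $\theta\le\theta_0$, problem (1) has a unique global minimizer $(u^\star,\rho^\star)$. With its adjoint $\lambda^\star$, it satisfies*
$$\|u^\star-u_d\|_\sigma+\sqrt\gamma\|\rho^\star-\rho_{\rm true}\|_1\le C\sigma,\qquad[u^\star]\le C,\qquad[\lambda^\star]\le C\sigma .\tag{12}$$
*Every feasible pair satisfies*
$$f(u,\rho)\ge f(u^\star,\rho^\star)+\tfrac14N(u-u^\star,\rho-\rho^\star)^2 .\tag{13}$$

*Proof.* Let $\rho^\circ=I_h\rho_{\rm true}$, with state $u^\circ$. This parameter is tame, so $[u^\circ]\le C$. For $v\in V_h$,
$$T(\rho_{\rm true},u^\circ-u_d,v)+(\alpha(u^\circ-u_d),v)=T(\rho_{\rm true}-\rho^\circ,u^\circ,v).$$
Here $\alpha=1+((u^\circ)^2+u^\circ u_d+u_d^2)/3\ge1$ is bounded in $L^4$, and the right-hand side is $O(h^2)\|v\|_1$. Céa's lemma and duality give $\|u^\circ-u_d\|_0+h\|u^\circ-u_d\|_1\le Ch^2$. Since $\sqrt\gamma\,h\le\sigma$,
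$$\|u^\circ-u_d\|_\sigma+\sqrt\gamma\|\rho^\circ-\rho_{\rm true}\|_1\le C\sigma .$$

Let $(u^\star,\rho^\star)=(u^\circ+e,\rho^\circ+m)$ be any global minimizer, and write $N=N(e,m)$. Expanding $f(u^\star,\rho^\star)\le f(u^\circ,\rho^\circ)$ yields
$$\tfrac12N^2\le C\sigma N+\gamma|(\rho_{\rm true},m)_1| .\tag{14}$$
In particular $N\le C\sqrt\gamma$, so $\|\rho^\star\|_1\le C$. By (4) and (11), $\|e\|_\sigma\le CN$.

Take $P\in H^2_N$ with $\|P\|_2=1$, and put $v=I_hP$. Then $[v]\le C$ and $\|P-v\|_\sigma\le C\sigma$. Subtracting the two state equations gives
$$T(m,u_d,P)=T(m,P-v,u_d)+T(m,u_d-u^\circ,v)-T(\rho^\star,e,v)-(\phi(u^\star)-\phi(u^\circ),v).$$
By (8), the first two terms are bounded by $C\sigma\sqrt L\|m\|_1\le CN$, and the third by $C\sqrt LN$. The fourth is bounded by $C\|e\|_0$. Proposition 7 therefore gives
$$\gamma|(\rho_{\rm true},m)_1|\le C\gamma(\sqrt LN)^\nu(N/\sqrt\gamma)^{1-\nu}\le C\sigma N .$$
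Hence $N\le C\sigma$ by (14), which proves the first bound in (12).

It follows that $\sqrt L\|\rho^\star-\rho_{\rm true}\|_1\le C\theta$, so $\rho^\star$ is tame for small $\theta$. This gives $[u^\star]\le C$. Since $\|d-\mathcal Bu^\star\|\le C\sigma$, (9) gives $[\lambda^\star]\le C\sigma$.

Now let $(u^\star+e,\rho^\star+m)$ be an arbitrary feasible pair, tame or not. By (4) and (11), $\|e\|_\sigma\le CN(e,m)$. All states are bounded in $H^1$, so (4) and (8) give
$$|\Lambda(e,m)|\le C\sigma\sqrt L\,\big(\|m\|_1\|e\|_\sigma+\|e\|_\sigma^2\big)\le C\theta N(e,m)^2 .$$
As $G(m)\ge0$, identity (3) proves (13) for small $\theta$. Uniqueness follows from (13). ∎

### 5.3 Convergence of the iteration

Write $e_k=u_k-u^\star$, $m_k=\rho_k-\rho^\star$ and $E_k=\|e_k\|_\sigma+\sqrt\gamma\|m_k\|_1$.

**Proposition 4.** *For every $R$ there are $\theta_0,C>0$ with the following property. Suppose $\theta\le\theta_0$ and $\sqrt{\mu_k}\le\theta^{k+1}\sigma$. Then, for every $\rho_0\in V_h$ with $\rho_0\ge1$ and $\|\rho_0\|_{1,\infty}\le R$, Algorithm 1 converges to the global minimizer of (1), and*
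$$E_k\le C\sigma(C\theta)^{k-1},\qquad\|\rho_k-\rho^\star\|_1\le(C\theta)^k\qquad(k\ge1).$$

*Proof.* We use the one-step estimate of Proposition 8. If $\rho_k$ is tame, $\|e_k\|_\sigma\le M\sigma$ and $\|u_k\|_{1,q}\le M$, then
$$E_{k+1}\le C_M\big(\sigma|m_k|_L+\theta\|e_k\|_\sigma+\sqrt{\mu_k}\big).\tag{15}$$
We must show that these hypotheses hold initially and persist.

*The initial state.* The normal equation for $u_0$, together with (8), (10) and (12), gives
$$C^{-1}\|e_0\|_\sigma^2\le\|\mathcal Be_0\|^2+\sigma\|e_0\|_1^2=(d-\mathcal Bu^\star,\mathcal Be_0)-\sigma(u^\star,e_0)_1\le C\sigma\|e_0\|_\sigma .$$
Thus $\|e_0\|_\sigma\le C\sigma$. The same equation gives
$$|(u_0,v)_1|=\sigma^{-1}|(d-\mathcal Bu_0,\mathcal Bv)|\le C\|v\|_0 ,$$
so $\|u_0\|_{1,q_0}\le C$ by (B1).

*Integrability of the states.* The linearized constraint reads
$$T(\rho_k,u_{k+1},v)=T(\rho_k-\rho_{k+1},u_k,v)+\big(g-\phi(u_k)-\phi'(u_k)(u_{k+1}-u_k),v\big).$$
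Parameter increments are controlled only in $H^1$, so each step loses some integrability. We make the losses summable by setting
$$\frac1{q_k}=\frac1q-2^{-k}\Big(\frac1q-\frac1{q_0}\Big),\qquad U_k=\|u_k\|_{1,q_k}\ge\|u_k\|_{1,q}.$$
Suppose $\rho_k$ is tame and $\|e_k\|_1,\|e_{k+1}\|_1\le1$. Apply Proposition 6 with exponent $q_{k+1}$. Then use the Hölder and Sobolev inequalities with $1/r=1/q_{k+1}-1/q_k$. This gives
$$U_{k+1}\le C_1\big(1+2^{k/2}\|\rho_{k+1}-\rho_k\|_1U_k\big),\tag{16}$$
with $C_1$ independent of $k$ and $M$.

*The first step.* The parameter $\rho_0$ is tame, and
$$|m_0|_L\le\|\rho_0-\rho_{\rm true}\|_{1,\infty}+\sqrt L\|\rho_{\rm true}-\rho^\star\|_1\le C .$$
Hence (15) gives $E_1\le C\sigma$, although $m_0$ is not small. For small $\theta$, (16) applies and gives $U_1\le C$.

*Induction.* Fix a constant $M\ge2C_1$ such that
$$E_k\le2^{-k}M\sigma,\qquad U_k\le M\tag{17}$$
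holds for $k=1$. Assume (17) for some $k\ge1$. Then $\sqrt L\|\rho_k-\rho_{\rm true}\|_1\le(M+C)\theta$, so $\rho_k$ is tame for small $\theta$. Since $\sigma|m_k|_L\le\theta\sqrt\gamma\|m_k\|_1$, (15) becomes
$$E_{k+1}\le C_M\theta\,(E_k+\theta^k\sigma).\tag{18}$$
For small $\theta$ the right-hand side is at most $2^{-k-1}M\sigma$. Consequently
$$\|e_k\|_1,\ \|e_{k+1}\|_1\le M\theta\le1,\qquad\|\rho_{k+1}-\rho_k\|_1\le2^{1-k}M\theta .$$
Now (16) gives $U_{k+1}\le C_1(1+2M^2\theta)\le M$.

None of the smallness requirements depends on $k$, so (17) and (18) hold for all $k\ge1$. By (18), the quantity $E_k+\theta^k\sigma$ contracts by the factor $(C_M+1)\theta$. This proves the first estimate. The second follows from $\sigma/\sqrt\gamma\le\theta$. ∎

**Remark 2.** The data of Proposition 1 satisfy Property (N). Take $\gamma$ small, then $h$ small, use equality in (7), and start from $\rho_0\equiv1$ with exact subproblem solves. If the initial state solves the PDE, as it must in the reduced space, the iteration stays at objective value at least $c_0$. If the initial state is fitted to the data, the iteration converges to the global minimum, which is at most $C\gamma$.

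**Remark 3.** Let $\gamma=\delta^b$ with $0<b<2$, let $h,h_{\rm obs}\le\sqrt\delta$, and use equality in (7). For small $\delta$, the number $\theta$ is then bounded by a positive power of $\delta$. For any fixed $p$, the global minimizer is therefore computed to accuracy $\delta^p$ in $H^1$ by a number of convex quadratic programs that is independent of both $\delta$ and the mesh.

## 6 Conclusion

A lower bound can give the diffusion coefficient problem a spurious local minimizer, even with smooth, exact and complete data. Keeping the state as an independent unknown, and initializing it from the data, avoids all such minimizers in the regime of Section 5. The full-space formulation thus has a provable advantage beyond cheaper steps.

The result has limits. It is two-dimensional and asymptotic, and we have neither optimized the exponent $\nu$ nor evaluated the constants. Property (O) excludes the half-domain observations used in the experiments of [1]. Finally, Algorithm 1 freezes the Jacobians during each barrier solve. We make no claim about the filter line-search variant of [1], which relinearizes after every linear system.

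## Appendix

We collect four supporting results: product estimates, regularity for discrete problems with unbounded coefficients, a source inequality, and the one-step estimate. The first three are independent of Proposition 3, and the fourth uses it.

### A Product estimates

**Proposition 5.** *For $m,w\in H^1$, $X\in L^q$ and $p\in W^{1,q}$, the estimates (8) hold, and*
$$\|mX\|_0\le C|m|_L\big(\|X\|_0+\sqrt\sigma\|X\|_{L^q}\big).\tag{A1}$$

*Proof.* The Lipschitz part of $m$ satisfies (A1) trivially. For the $H^1$ part, define $r$ and $t$ by $1/r=(1/2-1/q)/L$ and $1/t=1/2-1/r$. Then $\|m\|_{L^r}\le C\sqrt L\|m\|_1$ and
$$\|X\|_{L^t}\le\|X\|_0^{1-1/L}\|X\|_{L^q}^{1/L}\le\sigma^{-1/(2L)}\big(\|X\|_0+\sqrt\sigma\|X\|_{L^q}\big).$$
Since $\sigma\ge\gamma$, we have $\sigma^{-1/(2L)}\le2$. Hölder's inequality proves (A1). Taking $X=w$ gives the first estimate in (8).

For $P\in H^2_N$, integration by parts gives
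$$T(m,w,P)=-\int_\Omega w\,(\nabla m\cdot\nabla P+m\Delta P).$$
The first estimate in (8) bounds $\|mw\|_0$. It also gives $\|w\nabla P\|_0\le C\sqrt L\|P\|_2\|w\|_\sigma$, which handles the gradient of the $H^1$ part of $m$. The gradient of the Lipschitz part is bounded pointwise. Hence $|T(m,w,P)|\le C|m|_L\|w\|_\sigma\|P\|_2$.

By (A1),
$$|T(m,w,p-P)|\le C|m|_L\sqrt\sigma\|w\|_1\big(\sigma^{-1/2}\|p-P\|_1+\|p\|_{1,q}+\|P\|_2\big).$$
Add the two bounds and take the infimum over $P$. ∎

### B Discrete regularity without an upper bound

We need a discrete Meyers inequality; compare [20, Section 8.6]. There is $q_0\in(2,3]$ such that
$$\|w\|_{1,s}\le C\sup_{0\ne v\in V_h}\frac{(w,v)_1}{\|v\|_{1,s'}}\qquad(w\in V_h,\ 2\le s\le q_0),\tag{B1}$$
where $s'$ is the conjugate exponent.

To obtain it on shape-regular meshes, let $\Pi$ be the Scott–Zhang projection [21], which is uniformly bounded on each $W^{1,s}$. The form
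$$(\Pi w,\Pi v)_1+(w-\Pi w,v-\Pi v)_1$$
defines uniformly bounded operators $W^{1,s}\to(W^{1,s'})^*$ for $3/2\le s\le3$. At $s=2$ it is coercive with constant $1/2$.

Šneiberg's theorem states that a bounded operator between complex interpolation scales that is invertible at an interior exponent is invertible at nearby exponents. The neighborhood and the inverse bounds depend only on the given exponent and bounds [22, Appendix]. For $w\in V_h$ the form equals $(w,\Pi v)_1$, which gives (B1). We fix $q\in(2,q_0)$.

**Proposition 6.** *There is $\eta\in(0,1]$ with the following property. Let $\rho$ be tame, and let $w\in V_h$ satisfy $T(\rho,w,v)=(X,\nabla v)+(\xi,v)$ for all $v\in V_h$. Then, uniformly for $q\le s\le q_0$,*
$$\|w\|_{1,s}\le C(\|X\|_{L^s}+\|\xi\|_0+\|w\|_1).$$
*If $X=0$, then also $[w]\le C(\|\xi\|_0+\|w\|_1)$.*

*Proof.* Given $v\in V_h$, put $\tilde v=I_h(v/\rho)$. Let $\hat v$ equal $\max_K|v|$ on each triangle $K$.

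For fixed $y\in K$, the affine function $\rho(y)\tilde v-v$ has vertex values $(\rho(y)/\rho_i-1)v_i$. These are bounded by $h_K|\nabla\rho|\hat v$, because $\rho_i\ge1$. Shape regularity therefore gives, pointwise,
$$|\rho\nabla\tilde v-\nabla v|\le C|\nabla\rho|\hat v,\qquad|\tilde v|\le\hat v .$$
With $1/t=1/2-1/s$, we have $\|\hat v\|_{L^t}\le C\|v\|_{L^t}\le C\|v\|_{1,s'}$. Since $\rho\ge1$ and $\|\nabla\rho\|_0\le R+1$, it follows that
$$\|\nabla\tilde v\|_{L^{s'}}+\|\tilde v\|_0\le C\|v\|_{1,s'} .$$
Splitting $\nabla\rho=\nabla(\rho-\bar\rho)+\nabla\bar\rho$ also gives
$$|(\nabla w,\nabla v)-T(\rho,w,\tilde v)|\le C\int_\Omega|\nabla w||\nabla\rho|\hat v\le C(\eta\|w\|_{1,s}+\|w\|_1)\|v\|_{1,s'} .$$
Test the equation with $\tilde v$, apply (B1), and absorb the term containing $\eta$. This proves the first assertion.

Now let $X=0$, and put $\bar a(w,v)=T(\bar\rho,w,v)+(w,v)$. For $v\in V_h$, (8) gives
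$$|\bar a(w,v)|=|(\xi+w,v)-T(\rho-\bar\rho,v,w)|\le Y\|v\|_\sigma,\qquad Y=\|\xi\|_0+\|w\|_0+C\eta[w].$$
By the Riesz theorem, $\bar a(w,v)=(z,v)+\sigma(z,v)_1$ on $V_h$ for some $z\in V_h$ with $\|z\|_\sigma\le Y$.

Let $P\in H^2_N$ solve $\bar a(P,v)=(z,v)$ for all $v\in H^1$, and let $P_h$ be its Galerkin approximation. Then
$$\|P\|_2\le CY,\qquad\|P-P_h\|_1\le ChY,\qquad\|w-P_h\|_1\le\sigma\|z\|_1\le\sqrt\sigma\,Y .$$
As $h\le\sqrt\sigma$, we obtain $[w]\le\|w\|_{1,q}+CY$. Use the first assertion and absorb $C\eta[w]$. ∎

### C A source inequality

**Proposition 7.** *Assume Property (N), and let $S(m)=\sup\{T(m,u_d,P):P\in H^2_N,\ \|P\|_2\le1\}$. Then*
$$|(\rho_{\rm true},m)_1|\le CS(m)^\nu\|m\|_1^{1-\nu}\qquad\text{for all }m\in H^1 .$$

*Proof.* Normalize $\|m\|_1=1$ and write $S=S(m)\le C$. We assume $S>0$; otherwise replace $S$ by a positive number and let it tend to zero.

The function $b=-\nabla\cdot(m\nabla u_d)$ has $\|b\|_0\le C$, and $T(m,u_d,v)=(b,v)$ for $v\in H^1$. The Neumann solution $P=(I-\Delta)^{-1}b$ has $\|P\|_2\le C$, so $\|P\|_1^2=(b,P)\le CS$. Hence
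$$|T(m,u_d,v)|\le C\sqrt S\,\|v\|_1\qquad(v\in H^1).$$

Following [15], test with $v=u_d\beta(m)$, where $\beta(x)=\max(-1,\min(1,x/\tau))$. Then $\|v\|_1\le C/\tau$. With $\Theta(x)=\min(x^2,\tau^2)/(2\tau)$,
$$T(m,u_d,v)=\int_\Omega m\beta(m)|\nabla u_d|^2-\int_\Omega\Theta(m)\,\nabla\cdot(u_d\nabla u_d).$$
We have $m\beta(m)\ge|m|-\tau$ and $0\le\Theta\le\tau/2$. Choosing $\tau=S^{1/4}$ gives
$$\int_\Omega|m||\nabla u_d|^2\le CS^{1/4}.$$

Splitting $\Omega$ at $|\nabla u_d|=t$ and using Property (N) yields $\|m\|_{L^1}\le C(t^{-2}S^{1/4}+t^{\kappa/2})$. Balancing the two terms gives $\|m\|_{L^1}\le CS^{4\nu}$.

Finally, integrate by parts. The trace inequality $\|m\|_{L^2(\partial\Omega)}^2\le C\|m\|_0\|m\|_1$ and Nash's inequality $\|m\|_0^2\le C\|m\|_{L^1}\|m\|_1$ give
$$|(\rho_{\rm true},m)_1|\le C\big(\|m\|_0+\|m\|_{L^2(\partial\Omega)}\big)\le C\|m\|_0^{1/2}\le C\|m\|_{L^1}^{1/4}\le CS^\nu .\qquad∎$$

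### D The one-step estimate

**Proposition 8.** *In the setting of Proposition 3, suppose $\rho_k$ is tame, $\|e_k\|_\sigma\le M\sigma$ and $\|u_k\|_{1,q}\le M$. Then (15) holds.*

*Proof.* Constants may depend on $M$. The hypotheses and (12) give $\|e_k\|_1\le C\sqrt\sigma$ and $[e_k]+[u_k]\le C$. In particular, $e_k$ and $u_k$ are uniformly bounded. Put
$$D=\sigma|m_k|_L+\theta\|e_k\|_\sigma .$$

Let $(u^\star+\tilde e,\rho^\star)$ be the feasible point of (5) with parameter $\rho^\star$. Applying (2) at $(u_k,\rho_k)$, with increments $(-e_k,-m_k)$, shows that
$$a_k(\tilde e,v)=T(m_k,e_k,v)+\big((u_k-e_k/3)e_k^2,v\big)\qquad\forall v\in V_h .$$
Test with the discrete solution $p$ of $a_k(p,v)=(\tilde e,v)$. By (9), $[p]\le C\|\tilde e\|_0$, so (8) gives
$$\|\tilde e\|_0\le C\big(|m_k|_L\|e_k\|_\sigma+\|e_k\|_0^2\big)\le CD .$$
Testing with $\tilde e$ instead, and using (A1), gives
$$\|\tilde e\|_1\le\|m_k\nabla e_k\|_0+C\|e_k\|_0\le C\big(\sqrt\sigma|m_k|_L+\|e_k\|_0\big).$$
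Since $\sqrt\sigma\le\theta$, we conclude that $\|\tilde e\|_\sigma\le CD$.

Write $w=e_{k+1}-\tilde e$, $m=m_{k+1}$ and $N=N(e_{k+1},m)$. Subtracting the two linearized constraints gives
$$a_k(w,v)+T(m,u_k,v)=0\qquad\forall v\in V_h .\tag{D1}$$
Taking $v=w$ and applying (11) yields $\|w\|_\sigma\le C(N+D)$.

The algorithm ensures that $f(u_{k+1},\rho_{k+1})\le f(u^\star+\tilde e,\rho^\star)+\mu_k$. Expand both sides by (3) at the global minimizer. Since $G(m)\ge0$,
$$\tfrac12N^2\le\tfrac12\|\mathcal B\tilde e\|^2+\Lambda(w,m)+\mu_k .$$
Subtracting (D1) with $v=\lambda^\star$ from the definition of $\Lambda$ gives
$$\Lambda(w,m)=-T(m_k,w,\lambda^\star)-T(m,e_k,\lambda^\star)-\big((u_k+u^\star)e_kw,\lambda^\star\big).$$
By (8) and $[\lambda^\star]\le C\sigma$,
$$|\Lambda(w,m)|\le C\sigma\big(|m_k|_L\|w\|_\sigma+\sqrt L\|m\|_1\|e_k\|_\sigma+\|e_k\|_0\|w\|_0\big)\le CD(N+D).$$
Therefore $N\le C(D+\sqrt{\mu_k})$. Estimate (15) follows from $E_{k+1}\le\|w\|_\sigma+\|\tilde e\|_\sigma+N$. ∎
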